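\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\Geo}{\operatorname{Geo}}
\renewcommand{\d}{\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Non-spiked boundary perturbations with the $k$-point fluctuations\\ of the Borodin--P\'ech\'e polymer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Talyig\'as and Vet\H o proved that the continuum directed random polymer with critically scaled $(m,n)$-spiked boundary perturbation has Borodin--P\'ech\'e fluctuations at large times.
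We show that for $(m,n)\neq(0,0)$ this theorem has no converse, even if joint distributions of any fixed order are prescribed.
For every $k$, we reweight the boundary variables by a density which depends on $k$ and is arbitrarily close to $1$.
The limiting joint law of the free energy at any $k$ space-time points stays the same, whereas the law of the limiting profile changes at every time.
The same holds for the stationary initial condition.
We also prove that the law of $m$ random one-sided spikes is not determined by the $k$-point limit laws if $m\ge8(k+1)^2+10$.
The main tool is a linear partial differential equation in the row parameters of geometric last passage percolation which does not involve the points or the levels of observation.
\end{abstract}

\section{Introduction}

A basic model of random interface growth is the Kardar--Parisi--Zhang (KPZ) equation~\cite{KPZ}
\begin{equation}\label{kpz}
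\partial_T\mathcal F=\tfrac12\partial_X^2\mathcal F+\tfrac12(\partial_X\mathcal F)^2+\xi
\end{equation}
driven by a space-time white noise $\xi$.
We understand it in the Hopf--Cole sense, that is, $\mathcal F=\ln\mathcal Z$ with
\begin{equation}\label{she}
\partial_T\mathcal Z=\tfrac12\partial_X^2\mathcal Z+\mathcal Z\xi,\qquad\mathcal Z(0,X)=\mathcal Z_0(X).
\end{equation}
In polymer language, $\mathcal F$ is the free energy of the continuum directed random polymer (CDRP) and $\mathcal Z_0$ is its boundary perturbation.
On the scales $T^{2/3}$ in space and $T^{1/3}$ in height, $\mathcal F$ converges~\cite{QS,Wu} to the KPZ fixed point~\cite{MQR}, which can be written as a variational problem in the directed landscape~\cite{DOV}.

The limit remembers the initial condition.
The narrow wedge gives the GUE Tracy--Widom distribution, and two-sided Brownian motion gives the Baik--Rains distribution~\cite{BCFV}.
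The one-sided $m$-spiked perturbation of~\cite{BCF} gives the Baik--Ben Arous--P\'ech\'e distribution~\cite{BBP}.
Talyig\'as and Vet\H o~\cite{TV} introduced the $(m,n)$-spiked perturbation, whose two sides are coupled through an array of log-gamma sources, and they obtained the distribution of Borodin and P\'ech\'e~\cite{BP} at every rescaled position.

Limit theorems of this kind extend, under growth conditions, to other initial data with the same diffusive scaling limit.
Natural changes of that scaling limit produce new distributions, see~\cite{CFS} for a change of the Brownian variance and~\cite{EFL} for thick two-sided boundaries.
One may therefore hope to improve the theorem of~\cite{TV} to a characterization: Borodin--P\'ech\'e fluctuations at all space-time points should force the scaling limit of the initial condition to be the spiked one.
One-point convergence would then identify the whole limit process.
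Failing this, one may hope that two-point distributions suffice, or $k$-point distributions for some fixed $k$.

We show that no such improvement is possible unless $m=n=0$.
For each $k$, we construct a boundary perturbation for which all limiting $k$-point distributions, including the multi-time ones, are exactly those of the spiked model, but the limit process is different at every time.
The construction also applies to the stationary initial condition.
In addition, we prove a lower bound of order $\sqrt m$ on the number of points needed to identify the law of $m$ random one-sided spikes.

The closest earlier construction is that of F\"ollmer, Wu and Yor~\cite{FWY}.
They found laws equivalent to the Wiener measure which have the $k$-dimensional marginals of Brownian motion.
These are the constraints at time zero in our problem, and each of them involves $k$ values of the path.
At a positive time, a single value of the height already depends on the entire initial condition, so a different construction is needed.
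In the opposite direction, Dimitrov and Matetski~\cite{DM} proved that a Brownian Gibbsian line ensemble is determined by all finite dimensional distributions of its top curve.
We use their theorem, and our lower bound shows that no fixed number of points is enough in it.

Our boundary perturbation is obtained by sending the first boundary row through a series of queues, which act as additional hidden spikes.
By the Burke property~\cite{OY01}, the output has the same law as the input.
We then reweight according to the initial loads and the parameters of the queues.
The weight is chosen using a differential equation in these parameters which all $k$-point distribution functions satisfy.
Differential equations in spike parameters appear in the work of Bloemendal and Vir\'ag~\cite{BV}, but their coefficients contain the level of observation, whereas we need one equation for all levels, positions and times.

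Several ingredients have precedents.
Our determinant formula is a variant of those in~\cite{DW,JR}, and the auxiliary variables $\theta_s$ are used as in~\cite{JR}.
The ordinary differential equation in Section~\ref{s:pde} comes from an argument of isomonodromy type, compare~\cite{BPS}.
The elimination of its coefficients follows the dimension count for holonomic functions~\cite{Lip}.
The principle that a differential equation in the parameters prevents the identification of a mixing measure is studied in~\cite{LBRH}.

Section~\ref{s:models} contains the models and the statements.
The differential equation is derived in Section~\ref{s:pde}.
In Section~\ref{s:lpp}, we pass to the scaling limit and prove the lower bound for random spikes.
The reweighted boundary perturbations are constructed in Section~\ref{s:cdrp}.

\section{Models and main results}\label{s:models}

We use two models.
Last passage percolation provides an exact identity, and the CDRP inherits it in the scaling limit which the two models share.

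\subsection{Geometric last passage percolation with variable rows}

Let $\Geo(p)$ be the distribution with weights $(1-p)p^x$ for $x=0,1,\dots$
Given column parameters $u_i$ and row parameters $v_j$ with $0<u_i<v_j$ for all $i,j\ge1$, let $w_{ij}\sim\Geo(u_i/v_j)$ be independent.
The last passage times are defined by
\begin{equation}\label{lpp}
G(i,j)=w_{ij}+\max\{G(i-1,j),G(i,j-1)\},\qquad G(i,0)=G(0,j)=0.
\end{equation}
We regard the $M$ row parameters $a_l=v_{l+1}$, $1\le l\le M$, as variables and the other parameters as fixed.
For integers $r_s$ and for points with $1\le i_1\le\dots\le i_k$ and $M+1\le j_s\le j_k$, let
\begin{equation}\label{defF}
F(a)=\PP\big(G(i_s,j_s)\le r_s\text{ for }1\le s\le k\big).
\end{equation}
This is a rational function of $a$.
We write $\Delta(\lambda)=\prod_{l<l'}(\lambda_{l'}-\lambda_l)$.

\begin{theorem}\label{ThmPDE}
Let $k,d\ge1$ and $M>(d+5)((k+1)^2+1)$.
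There is a non-zero linear differential operator $\cD$ in $\lambda\in\R^M$ with real polynomial coefficients which depends only on $k,d,M$ and has the following property.
If the fixed parameters take at most $d$ distinct values, then every function \eqref{defF} satisfies
\begin{equation}\label{pde}
\cD\bigg[\Delta(\lambda)F(a)\prod_{l=1}^M\frac{a_l-\zeta}{a_l-\zeta'}\bigg]=0\qquad\text{with}\quad a_l=\alpha+\alpha'\lambda_l
\end{equation}
for all real $\zeta,\zeta',\alpha$ and $\alpha'\ne0$.
\end{theorem}

\subsection{The CDRP with spiked and reweighted boundary perturbations}

Let $b\in\R^m$ and $\beta\in\R^n$ satisfy $b_j<\beta_i$ for all $i,j$.
We list the parameters so that $b_1\ge\dots\ge b_m$, which does not affect the Borodin--P\'ech\'e distribution.
All Brownian motions in this paper start from $0$ and have variance $2$ per unit time.
The \emph{boundary variables} are the following independent objects, where $1\le i\le n$ and $1\le j\le m$: exponential variables $E_{ij}$ of rate $\beta_i-b_j$, Brownian motions $B_j$ with drift $2b_j$, and Brownian motions $\wt B_i$ with drift $-2\beta_i$.

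A path $\phi$ to $x>0$ consists of an up-right lattice path from $(1,1)$ to some $(n,j)$ and of times $0=y_{j-1}\le y_j\le\dots\le y_m=x$.
If $n=0$, then the lattice part is empty and $j=1$.
The energy of the path is
\begin{equation}\label{energy}
H(\phi)=\sum_{(i',j')\in\phi}E_{i'j'}+\sum_{l=j}^m\big(B_l(y_l)-B_l(y_{l-1})\big).
\end{equation}
Paths to $x<0$ are defined by exchanging rows and columns and by running the $\wt B_i$ up to time $|x|$.
Let $h_0(x)=\max_\phi H(\phi)$, with the value $-\infty$ if there is no path.
Let $h_0(0)$ be the maximal energy of a lattice path from $(1,1)$ to $(n,m)$, or $0$ if $mn=0$.

For $T>0$, put $\sigma=(2/T)^{1/3}$.
Let $\omega_{ij}$ be the increasing function of $E_{ij}$ for which $e^{-\omega_{ij}}$ has gamma distribution with parameter $\sigma(\beta_i-b_j)$.
Then $\sigma\omega_{ij}\to E_{ij}$ almost surely as $T\to\infty$.
Let $H_\sigma$ be the energy with $\sigma\omega_{ij}$ in place of $E_{ij}$, and set
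\begin{equation}\label{defZ0}
\mathcal Z_0(2x/\sigma^2)=\int e^{H_\sigma(\phi)/\sigma}\,\d\phi,
\end{equation}
where we sum over the lattice parts and integrate each free time with respect to $2\sigma^{-2}\d y_l$.
By Brownian scaling, this is the $(m,n)$-spiked boundary perturbation of~\cite{TV} with parameters $\sigma b$ and $\sigma\beta$.
As in~\cite{BCFV}, we read the drifts $\sigma\beta_i$ on the negative half-line as slopes in the variable $X$.
We solve \eqref{she} with an independent noise and define
\begin{equation}\label{defhT}
h^T(t,x)=\sigma\big(\mathcal F(tT,2x/\sigma^2)+tT/24\big).
\end{equation}

\begin{theorem}[{\cite[Theorem 2.5]{TV}}]\label{ThmTV}
With $F_{\mathrm{BP},b,\beta}$ denoting the Borodin--P\'ech\'e distribution function, for all $x,r\in\R$,
\begin{equation}\label{BPlimit}
\lim_{T\to\infty}\PP\big(h^T(1,x)\le r\big)=F_{\mathrm{BP},b+x,\beta+x}(r+x^2).
\end{equation}
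\end{theorem}

Let $\cL$ be a directed landscape independent of the boundary variables.
The KPZ fixed point started from $h_0$ is
\begin{equation}\label{defh}
h(t,x)=\sup_{y\in\R}\big(h_0(y)+\cL(y,0;x,t)\big),\qquad h(0,x)=h_0(x).
\end{equation}
For $m\ge1$, we call $\mathsf R=(E_{21},\dots,E_{n1},B_1)$ the \emph{first row}.
It consists of $B_1$ alone if $n\le1$.
Our main result is the following.

\begin{theorem}\label{ThmMain}
Let $m\ge1$, $n\ge0$, $k\ge1$ and $\eta\in(0,1)$.
There is a measurable function $\chi$ of the first row with $|\chi|\le\eta$ and $\EE\chi=0$ such that the probability measure $\d\QQ=(1+\chi)\,\d\PP$ has the following properties.
\begin{enumerate}
\item[(i)] Under both $\PP$ and $\QQ$, the finite dimensional distributions of $h^T$ on $(0,\infty)\times\R$ converge to those of $h$.
\item[(ii)] For any $k$ points $(t_s,x_s)\in[0,\infty)\times\R$, the vector $(h(t_s,x_s))_{s=1}^k$ has the same law under $\QQ$ as under $\PP$.
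\item[(iii)] For every $t\ge0$, the laws of the function $h(t,\cdot)$ under $\QQ$ and under $\PP$ are different.
\end{enumerate}
\end{theorem}

In particular, \eqref{BPlimit} holds under $\QQ$ for all $x$ and $r$.
The case $m=0$, $n\ge1$ follows by reflection.
The stationary initial condition is a limiting case.

\begin{theorem}\label{ThmStat}
Let $h_0$ be a two-sided Brownian motion without drift and let $\mathcal Z_0(2x/\sigma^2)=e^{h_0(x)/\sigma}$.
For every $k\ge1$ and $\eta\in(0,1)$, there is a function $\chi$ of $h_0|_{[0,\infty)}$ with $|\chi|\le\eta$ and $\EE\chi=0$ for which (i)--(iii) hold.
\end{theorem}

As in Theorem~\ref{ThmTV}, the reweighted initial conditions of the CDRP depend on $T$.
The equality in (ii) concerns the limit, and we do not claim it for finite $T$.
The remaining case $m=n=0$ is a true exception.

\begin{proposition}\label{PropRigid}
Let $g:\R\to[-\infty,\infty)$ be a random upper semicontinuous function independent of $\cL$.
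If $x^2+\sup_y(g(y)+\cL(y,0;x,1))$ has GUE Tracy--Widom distribution for every $x$, then almost surely $g(0)=0$ and $g=-\infty$ elsewhere.
\end{proposition}

Finally, we let the spikes be random, that is, we first sample $b$ and then the model.

\begin{theorem}\label{ThmRandom}
Let $n=0$, $k\ge1$ and $m\ge8(k+1)^2+10$.
There are two mutually singular, compactly supported laws of the ordered vector $b\in\R^m$ which give the same law to $(h(t_s,x_s))_{s=1}^k$ for any $k$ points in $[0,\infty)\times\R$, and which give different laws to $h_0$.
\end{theorem}

Here $h_0$ is the top curve of $m$ non-intersecting Brownian motions with drifts $2b_j$, see Lemma~\ref{LemDM}.
Hence two mutually singular Brownian Gibbsian line ensembles with $8(k+1)^2+10$ curves can have top curves with the same $k$-dimensional marginals.

\section{Differential equation for last passage percolation}\label{s:pde}

This section is devoted to Theorem~\ref{ThmPDE}.
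Let $\cV(K,d)$ be the real linear span of all products
\begin{equation}\label{products}
\prod_{l=1}^Mp_l(a_l)\psi_{s_l}(a_l)
\end{equation}
in which the $p_l$ are polynomials of degree less than $M$, and the $\psi_s$ are the coordinates of a vector $\psi$ of $K$ rational functions satisfying
\begin{equation}\label{ode}
q\psi'=\mathsf A\psi.
\end{equation}
Here $q$ is a non-zero polynomial and $\mathsf A$ is a $K\times K$ polynomial matrix, both real and of degree at most $d$.
The vector $\psi$ and the system \eqref{ode} may vary between products, but they are common to the $M$ factors of one product.
The theorem follows from two propositions.

\begin{proposition}\label{PropStructure}
If the fixed parameters take at most $d$ distinct values, then $a_1\cdots a_M\Delta(a)F(a)\in\cV(k+1,d+1)$.
\end{proposition}

\begin{proposition}\label{PropCount}
If $M>(d+1)(K^2+1)$, then a non-zero linear differential operator with real polynomial coefficients annihilates all of $\cV(K,d)$.
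\end{proposition}

\begin{proof}[Proof of Theorem~\ref{ThmPDE}]
If $\psi(v)$ solves \eqref{ode}, then $\wt\psi=(v-\zeta)^{\pm1}\psi$ solves $(v-\zeta)q\wt\psi'=((v-\zeta)\mathsf A\pm q)\wt\psi$.
Using this three times, Proposition~\ref{PropStructure} gives
\[\Delta(a)F(a)\prod_{l=1}^M\frac{a_l-\zeta}{a_l-\zeta'}\in\cV(k+1,d+4).\]
The substitution $a_l=\alpha+\alpha'\lambda_l$ preserves this space and multiplies $\Delta$ by a non-zero constant.
We take for $\cD$ the operator which Proposition~\ref{PropCount} provides for $\cV(k+1,d+4)$.
\end{proof}

To prove Proposition~\ref{PropStructure}, we follow the Markov chain $i\mapsto(G(i,1),\dots,G(i,N))$ on the set $W$ of integer vectors $0\le x_1\le\dots\le x_N$.
For a Laurent series $f$ at $z=0$, let $[z^p]f$ be the coefficient of $z^p$ and let $[f]_{<p}$ be the sum of the terms of degree less than $p$.
Put $P_j(z)=\prod_{l\le j}(1-v_lz)$.
To a column vector $f$ of $N$ power series, we associate the signed measure on $W$
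\begin{equation}\label{defmu}
\mu_f(x)=\det\big(v_j^{-x_j}\varphi_j(x_j)\big)_{j=1}^N,\qquad\text{where }\varphi_j(x)=[z^{x+j-1}]P_jf\quad\text{for }0\le j\le N.
\end{equation}
For a polynomial in $\theta$, let $\ell_j$ be the sum of its coefficients of degree at least $j$.

\begin{lemma}\label{LemDet}
Let $r\ge0$ be an integer.
\begin{enumerate}
\item[(a)] If $f=(z^{i-1}/P_N)_{i=1}^N$, then $\mu_f$ is the unit mass at $0$.
\item[(b)] One step of the chain with column parameter $u$ maps $\mu_f$ to $\prod_j(1-u/v_j)\,\mu_{f/(1-uz)}$.
\item[(c)] If $f^\theta=f+(\theta-1)P_j^{-1}[P_jf]_{<r+j}$, then $\mathbf 1_{\{x_j\le r\}}\mu_f(x)=\ell_j\,\mu_{f^\theta}(x)$.
\item[(d)] The sum of $\mu_f(x)$ over $x\in W$ with $x_N\le r$ is the determinant, in the basis $1,z,\dots,z^{N-1}$, of the remainders modulo $P_N$ of the coordinates of $[P_Nf]_{<r+N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The last column vanishes unless $x_N=0$, and for $x=0$ the matrix is unitriangular.

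(b) Since $\varphi_j(x)=\varphi_{j-1}(x+1)-v_j\varphi_{j-1}(x)$, we have
\begin{equation}\label{telescope}
\sum_{x=x'}^{x''}v_j^{-x}\varphi_j(x)=v_j^{-x''}\varphi_{j-1}(x''+1)-v_j^{1-x'}\varphi_{j-1}(x').
\end{equation}
Let $\wt\varphi_j$ correspond to $f/(1-uz)$, so that $\varphi_j(x)=\wt\varphi_j(x)-u\wt\varphi_j(x-1)$.
Put $x_0=y_0=0$ and note that $\varphi_0(0)=\wt\varphi_0(0)=0$.
The transition probability from $x$ to $y\in W$ is
\[\prod_{j=1}^N(1-u/v_j)(u/v_j)^{y_j-\max(x_j,y_{j-1})}\mathbf 1_{\{x_j\le y_j\}}.\]
We take out the factors $1-u/v_j$ and sum over $x_j\in[x_{j-1},y_j]$ in the order $j=N,\dots,1$.
By \eqref{telescope}, the range $x_j\le y_{j-1}$ contributes $v_j^{-y_j}u^{y_j-y_{j-1}}\varphi_{j-1}(y_{j-1}+1)$ to the $j$th column, up to a multiple of the preceding column.
The range $x_j>y_{j-1}$ contributes $v_j^{-y_j}(\wt\varphi_j(y_j)-u^{y_j-y_{j-1}}\wt\varphi_j(y_{j-1}))$.
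As $\varphi_{j-1}(y+1)-\wt\varphi_j(y)=(v_j-u)\wt\varphi_{j-1}(y)$, the $j$th column becomes
\[v_j^{-y_j}\big(\wt\varphi_j(y_j)+(v_j-u)u^{y_j-y_{j-1}}\wt\varphi_{j-1}(y_{j-1})\big).\]
At the end, column operations from left to right remove the second terms.

(c) We have $f^\theta\equiv\theta f$ modulo $z^{r+j}$.
If $x_j\le r$, then each of the first $j$ columns is multiplied by $\theta$.
Hence $\theta^j$ divides $\mu_{f^\theta}(x)$, and $\ell_j$ returns the value at $\theta=1$, which is $\mu_f(x)$.
For $l\ge j$, the vector $P_l(f^\theta-f)$ is a polynomial of degree less than $r+l$.
If $x_j>r$, then the columns $j,\dots,N$ are therefore unchanged, and $\mu_{f^\theta}(x)$ has degree less than $j$ in $\theta$.

(d) Summing over $x_N,\dots,x_1$ with \eqref{telescope} and using column operations, we obtain
\[\prod_jv_j^{-r}\det\big(\varphi_{j-1}(r+1)\big)_{j=1}^N=\prod_jv_j^{-r}\det\big([z^{r+j-1}](\pi/P_N)\big)_{j=1}^N,\qquad\pi=[P_Nf]_{<r+N}.\]
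This is an alternating form in the coordinates of $\pi$ which vanishes if one of them is divisible by $P_N$.
So it is a constant multiple of the determinant of the remainders.
For $\pi=(z^{r+i-1})_{i=1}^N$, it equals $\prod_jv_j^{-r}$, which is also the determinant of multiplication by $z^r$ modulo $P_N$.
Thus the constant is $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropStructure}]
We may assume that all $r_s\ge0$.
Let $N=j_k$ and
\[A=\prod_{l=1}^M(1-a_lz),\qquad Q_s=P_{j_s}/A,\qquad Q=Q_k,\qquad U_s=\prod_{i\le i_s}(1-u_iz).\]
Put $g_0=1/Q$ and $N_0=N-M$.
For $1\le s\le k$, put $g_s=U_s/Q_s$ and $N_s=r_s+j_s-M$.
The functions $g_s$ do not depend on $a$, and $g_s(0)=1$.

\emph{Step 1: a determinant formula.}
Let $\theta\in\R^{k-1}$.
For Laurent polynomials $\pi_0,\dots,\pi_k$, write
\[\Pi_s=g_s\pi_s,\qquad S_s=\Pi_0+\sum_{0<s'<s}(\theta_{s'}-1)\Pi_{s'}.\]
The recursion
\begin{equation}\label{recursion}
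\pi_s=[S_s/g_s]_{<N_s},\qquad1\le s\le k,
\end{equation}
defines a linear map $\cT\pi_0=\pi_k$ which does not depend on $a$.

Start from Lemma~\ref{LemDet}(a), apply (b) to each column, and apply (c) with the variable $\theta_s$ to the $s$th constraint for $s<k$.
Consider a coordinate of $f$ which is initially $z^M\pi_0/P_N$.
By induction, it equals $z^MS_s/(AU_s)$ just before the $s$th constraint, and the truncation in (c) or (d) is then $z^M\pi_s$.
Hence
\begin{equation}\label{Fformula}
F(a)=\prod_{j=1}^NU_k(1/v_j)\cdot\ell_{j_1}\cdots\ell_{j_{k-1}}\tau_\theta(a),
\end{equation}
where $\ell_{j_s}$ acts on $\theta_s$, and $\tau_\theta(a)$ is the determinant of the map $z^M\pi_0\mapsto z^M\cT\pi_0\bmod AQ$ on polynomials of degree less than $N$.

Let $\tau^0_\theta$ be the determinant of $\pi_0\mapsto\cT\pi_0\bmod Q$ on polynomials of degree less than $N_0$.
This is the same quantity for the model in which the variable rows are deleted.
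At $\theta=(1,\dots,1)$, it is a positive multiple of the probability of $G(i_k,N_0)\le r_k$ in that model.
So $\tau^0_\theta\ne0$ in a neighbourhood of this point.
Since $\tau_\theta$ has degree at most $N$ in each $\theta_s$, the functional in \eqref{Fformula} is a fixed finite linear combination of evaluations in that neighbourhood.
It is therefore enough to fix $\theta$ with $\tau^0_\theta\neq0$ and to prove
\begin{equation}\label{goal}
\Delta(a)\,\tau_\theta(a)\prod_{l=1}^Ma_lU_k(1/a_l)\in\cV(k+1,d+1).
\end{equation}

\emph{Step 2: a module with $k+1$ generators.}
Let $\cM$ be the space of vectors $\Pi=(g_s\pi_s)_{s=0}^k$ where $\pi_s$ is any Laurent polynomial of degree less than $N_s$ and $Q$ divides $\pi_k$.
We do not impose \eqref{recursion} here.
The space $\cM$ is closed under multiplication by $v=1/z$.
Define
\[\delta(\Pi)=\big(\Pi_0,\ z^{-N_1}(\Pi_1-S_1),\ \dots,\ z^{-N_k}(\Pi_k-S_k)\big).\]
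Then \eqref{recursion} holds if and only if the last $k$ coordinates of $\delta(\Pi)$ are regular at $z=0$.

We claim that for any principal parts $\gamma_0,\dots,\gamma_k\in z^{-1}\R[z^{-1}]$, exactly one $\Pi\in\cM$ has $\delta(\Pi)$ with these principal parts at $z=0$.
Indeed, $\gamma_0$ determines $\pi_0$ up to adding a polynomial $p$ of degree less than $N_0$.
The other conditions read $\pi_s=[(S_s+z^{N_s}\gamma_s)/g_s]_{<N_s}$, so $\pi_k$ is $\cT p$ plus a fixed Laurent polynomial.
Since $\tau_\theta^0\ne0$, exactly one $p$ makes it divisible by $Q$.

Let $e_s\in\cM$ be the element with $\gamma_s=z^{-1}$ and all other principal parts zero.
As $\delta(v\Pi)=v\delta(\Pi)$, a pole of $\delta(\Pi)$ of order $\nu\ge1$ can be lowered by subtracting a linear combination of the $v^{\nu-1}e_s$.
By induction and uniqueness, if $\delta(\Pi)$ has a pole of order at most $\nu$, then
\begin{equation}\label{expand}
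\Pi=\sum_{s=0}^kp_s(v)e_s\qquad\text{with polynomials $p_s$ of degree less than $\nu$.}
\end{equation}

\emph{Step 3: the system \eqref{ode}.}
Let $q(v)=v\prod_\zeta(v-\zeta)$, where $\zeta$ runs through the distinct values of the fixed parameters.
As a function of $v$, the $s$th coordinate of $\Pi\in\cM$ ranges freely over $G_s\R[v]$, where $G_s=z^{N_s-1}g_s$ for $s<k$ and $G_k=z^{r_k-1}U_k$.
All finite zeros and poles of $G_s$ in the variable $v$ are roots of $q$.
Thus $q\,\partial_vG_s/G_s$ is a polynomial, and $q\partial_v$ preserves $\cM$.

The differences $\Pi_s-S_s$ are linear combinations of the coordinates of $\Pi$ with constant coefficients.
Moreover, $q\partial_v=-\prod_\zeta(v-\zeta)\,z\partial_z$, and $z\partial_z$ does not lower the order of a Laurent series at $z=0$.
So $\delta(q\partial_ve_s)$ has a pole of order at most $d+1$.
By \eqref{expand}, $q\partial_ve_s=\sum_{s'}\mathsf A_{ss'}(v)e_{s'}$ with $\deg\mathsf A\le d$.
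Let $\psi_s(v)$ be the last coordinate of $e_s$.
Then $\psi=(\psi_0,\dots,\psi_k)$ solves \eqref{ode} with degrees at most $d+1$.

\emph{Step 4: the dependence on $a$.}
For $1\le i\le M$, add to $z^{-i}$ a polynomial of degree less than $N_0$ so that the sum $\pi_0^{(i)}$ satisfies $Q\mid\cT\pi_0^{(i)}$.
The recursion \eqref{recursion} then gives $\Pi^{(i)}\in\cM$, and $\delta(\Pi^{(i)})$ has a pole of order $i\le M$.
Write $z^M\cT\pi^{(i)}_0=QR_i$ with a polynomial $R_i$.

We compute $\tau_\theta$ using the basis $z^M,\dots,z^{N-1},z^M\pi_0^{(1)},\dots,z^M\pi_0^{(M)}$ in the domain and the basis $1,\dots,z^{N_0-1},Q,\dots,z^{M-1}Q$ in the target.
Neither basis depends on $a$.
The matrix is block triangular.
Its first diagonal block does not depend on $a$, and the second consists of the remainders of the $R_i$ modulo $A$.
Evaluating these remainders at the roots $1/a_l$ of $A$, we obtain
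\[\tau_\theta(a)=C\,\frac{\det(R_i(1/a_l))_{i,l=1}^M}{\Delta(1/a_1,\dots,1/a_M)}\]
with $C$ independent of $a$.
Now $U_kR_i=z^M\Pi_k^{(i)}$ and $\Delta(1/a_1,\dots,1/a_M)=\pm\Delta(a)\prod_la_l^{1-M}$.
Hence the function in \eqref{goal} equals $\pm C\det(\Pi_k^{(i)}|_{v=a_l})_{i,l=1}^M$.
By \eqref{expand} with $\nu=M$, this is a sum of products \eqref{products}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropCount}]
Regard the $D=(d+1)(K^2+1)$ coefficients of $q$ and $\mathsf A$ as indeterminates.
Define polynomial matrices by
\[R_{\kappa,0}=v^\kappa I,\qquad R_{\kappa,j+1}=qR_{\kappa,j}'-jq'R_{\kappa,j}+R_{\kappa,j}\mathsf A.\]
The entries of $R_{\kappa,j}$ have degree at most $j$ in the indeterminates, and every solution of \eqref{ode} satisfies $q^j\partial_v^j(v^\kappa\psi)=R_{\kappa,j}\psi$.
For $\mathbf j\in\{0,\dots,\nu\}^M$, consider the family of tensor products
\[\mathbf R_{\mathbf j}=\bigg(\bigotimes_{l=1}^Mq(a_l)^{\nu-j_l}R_{\kappa_l,j_l}(a_l)\bigg)_{\kappa\in\{0,\dots,M-1\}^M}.\]
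It has $M^MK^{2M}$ entries, each a polynomial of degree at most $\nu M$ in the indeterminates.
So the $\mathbf R_{\mathbf j}$ lie in a vector space of dimension at most $M^MK^{2M}(\nu M+1)^D$ over the field $\R(a_1,\dots,a_M)$.
Their number is $(\nu+1)^M$ and $M>D$, so they are linearly dependent for large $\nu$.

After clearing denominators, $\sum_{\mathbf j}c_{\mathbf j}(a)\mathbf R_{\mathbf j}=0$ with polynomials $c_{\mathbf j}$ which are not all zero and do not contain the indeterminates.
Substitute the coefficients of any system \eqref{ode}, apply the relation to $\bigotimes_l\psi(a_l)$, and divide by $\prod_lq(a_l)^\nu$.
This shows that $\sum_{\mathbf j}c_{\mathbf j}(a)\partial^{\mathbf j}$ annihilates every product \eqref{products}.
\end{proof}

\section{Scaling limit for last passage percolation}\label{s:lpp}

In this section, we transfer Theorem~\ref{ThmPDE} to the KPZ fixed point and prove Theorem~\ref{ThmRandom}.
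We use the equation in an integrated form, so that convergence in distribution is enough.
The formal adjoint $\cD^*$ does not vanish on any open set.
Choose a smooth function $\rho_0$ with compact support in $\{0<\lambda_1<\dots<\lambda_M\}$ such that
\begin{equation}\label{defrho}
\rho=\Delta\cdot\cD^*\rho_0\not\equiv0.
\end{equation}
Integration by parts in \eqref{pde} gives
\begin{equation}\label{integrated}
\int\rho(\lambda)F(a)\prod_{l=1}^M\frac{a_l-\zeta}{a_l-\zeta'}\,\d\lambda=0,
\end{equation}
provided that the model is defined and $a_l\ne\zeta'$ on the support of $\rho_0$.

By \cite[Corollary 10.7]{DOV}, there is an almost surely finite $C$ such that
\begin{equation}\label{Lbound}
\big|\cL(y,0;x,t)+(x-y)^2/t\big|\le Ct^{1/3}\ln^2(2+|x|+|y|+t+1/t)
\end{equation}
for all $x,y\in\R$ and $t>0$.
The function $h_0$ is upper semicontinuous and grows at most linearly.
Hence $h$ is continuous for $t>0$, and $h(t,x)\to h_0(x)$ in $[-\infty,\infty)$ as $t\downarrow0$.
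To compare $k$-point laws, it therefore suffices to consider times $0<t_1<\dots<t_k$.

Let $m\ge1$ and let $\eps>0$ be small.
We use the parameters
\begin{equation}\label{scaling}
u_i=\begin{cases}1-\eps\beta_i,&i\le n,\\1/2,&i>n,\end{cases}\qquad
v_j=\begin{cases}1-\eps b_j,&j\le m,\\2,&j>m.\end{cases}
\end{equation}
The weights with $i>n$ and $j>m$ form the \emph{bulk}.
A site $(i,j)$ has the rescaled coordinates $t=3\eps^3(i+j)$ and $x=\eps^2(i-j)$.
We put $h_\eps(t,x)=\eps(G(i,j)-i-j)$, rounding to a nearest site.
The rescaled boundary weights converge in law to the boundary variables:
\begin{equation}\label{donsker}
\eps w_{ij}\Rightarrow E_{ij},\qquad
\eps\sum_{n<i'\le n+y/\eps^2}(w_{i'j}-1)\Rightarrow B_j(y),\qquad
\eps\sum_{m<j'\le m+y/\eps^2}(w_{ij'}-1)\Rightarrow\wt B_i(y)
\end{equation}
for $i\le n$ and $j\le m$, locally uniformly in $y\ge0$.
For functions vanishing at $0$, we also use the notation
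\[\Lambda(f_1,\dots,f_N)(x)=\max_{0=y_0\le\dots\le y_N=x}\sum_{j=1}^N\big(f_j(y_j)-f_j(y_{j-1})\big).\]

\begin{lemma}\label{LemLimit}
As $\eps\to0$, the finite dimensional distributions of $h_\eps$ on $(0,\infty)\times\R$ converge to those of $h$.
This holds jointly with \eqref{donsker}.
It also holds jointly with any further variables which converge together with \eqref{donsker} and which, together with the boundary weights, are independent of the bulk.
\end{lemma}

\begin{lemma}\label{LemDM}
Let $\Lambda^\gamma=\Lambda(B_1,\dots,B_N)$ for independent Brownian motions with drifts $\gamma_1,\dots,\gamma_N$.
Its law does not depend on the order of the drifts.
If $\mu$ is a finite signed measure on ordered drift vectors and $\int\PP(\Lambda^\gamma\in\cdot)\,\mu(\d\gamma)=0$, then $\mu=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{ThmRandom}]
Let $M=m-1$ and $b=(0,-\lambda_1,\dots,-\lambda_M)$.
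In \eqref{scaling}, we have $a_l=1+\eps\lambda_l$, and the fixed parameters take the $d=3$ values $1/2,1,2$.
The assumption on $m$ means that $M>8((k+1)^2+1)$, so Theorem~\ref{ThmPDE} applies.
For $0<t_1<\dots<t_k$ and small $\eps$, the sites corresponding to $(t_s,x_s)$ are ordered as required in \eqref{defF}.

By \eqref{integrated} with $\zeta=\zeta'=0$, the integral of the law of $(h_\eps(t_s,x_s))_s$ against $\rho$ is the zero measure.
By Lemma~\ref{LemLimit} and dominated convergence, the same holds for $h$.
In particular, $\int\rho=0$.
The normalized positive and negative parts of $\rho$ give the two laws of $b$.
The corresponding laws of $h_0$ differ by Lemma~\ref{LemDM}.
\end{proof}

We recall the Burke property.
If $I\sim\Geo(p)$, $J\sim\Geo(p')$ and $w\sim\Geo(pp')$ are independent, then
\begin{equation}\label{burke}
\big(w+(I-J)^+,\ w+(J-I)^+\big)\overset{d}{=}(I,J),
\end{equation}
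because $\min(I,J)\sim\Geo(pp')$ is independent of $I-J$.
By \eqref{lpp}, this map sends the increments of $G$ along the bottom and left sides of a unit square to those along the top and right sides.

\begin{proof}[Proof of Lemma~\ref{LemLimit}]
Decompose a path at its first bulk site, whose rescaled position we denote by $y$.
This gives
\[h_\eps(t,x)=\max_y\big(g_\eps(y)+\cL_\eps(y)\big)+O(\eps),\]
where $g_\eps$ is the rescaled passage time through the boundary and $\cL_\eps$ is the rescaled bulk passage time to $(t,x)$.
Here rescaling means subtracting the number of steps and multiplying by $\eps$.
By \eqref{donsker}, $g_\eps$ converges to $h_0$ locally uniformly on the set where $h_0$ is finite.

By \cite[Theorem 1.7 and (1.13)]{DV}, the rescaled passage times of independent $\Geo(1/4)$ weights converge in law to the directed landscape, uniformly on compact sets of pairs of points with increasing times.
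For bounded $y$, the first bulk site has rescaled time $O(\eps)$.
So $\cL_\eps$ converges to $\cL(\cdot,0;x,t)$ locally uniformly, jointly for finitely many $(t,x)$ and independently of the boundary.
It remains to show that large $|y|$ do not contribute.

For each random walk in \eqref{donsker}, Kolmogorov's inequality on dyadic intervals shows that the deviation from the mean is at most $y$ plus a tight random constant.
Hence $\sup_y(g_\eps(y)-C_0|y|)$ is tight from above for some constant $C_0$.
It is now enough to prove that
\begin{equation}\label{localize}
\sup_y\big(\cL_\eps(y)+C_1|y|\big)\quad\text{is tight from above for every }C_1.
\end{equation}

Attach to the bulk a new independent boundary.
It has one row of $\Geo(1/(2z))$ weights, one column of $\Geo(z'/2)$ weights and weight $0$ at the corner, where $z=1-\eps\gamma$ and $z'=z-\eps$.
Let $G'$ be the passage time to our endpoint, and let $(i,j)$ be the position of the endpoint relative to the new corner.
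Let $S$ be the sum of the first $i$ weights in the new row.
If that row had parameter $1/(2z')$, then \eqref{burke} would make $G'-S$ a sum of $j$ independent $\Geo(z'/2)$ variables.
Changing the parameter of the row therefore gives the identity of Rains~\cite{Rai}, by the argument of~\cite{EJS}:
\[\EE(z/z')^{G'}=\Big(\frac{1-1/(2z)}{1-1/(2z')}\Big)^i\Big(\frac{1-z'/2}{1-z/2}\Big)^j=\exp\int_{z'}^z\Big(\frac i{2s-1}+\frac{js}{2-s}\Big)\frac{\d s}s.\]
Since $i-j=O(\eps^{-2})$ and $i+j=O(\eps^{-3})$, the bracket in the integral is $i+j+O(1/\eps)$.
Thus $\EE(z/z')^{G'-i-j}$ is bounded, and $\eps(G'-i-j)$ is tight from above.

Up to $O(\eps)$, this variable dominates the sum of $\cL_\eps(y)$ and the new boundary walk for every $y$.
That walk has limiting drift $2\gamma$ on the row and $-2(\gamma+1)$ on the column.
Taking $\gamma$ large and positive for $y>0$, and large and negative for $y<0$, proves \eqref{localize}.
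\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemDM}]
The process $\Lambda^\gamma$ has the law of the largest eigenvalue of a Hermitian Brownian motion with drift $\operatorname{diag}(\gamma)$, see~\cite{OY02,BBO,AOW}.
The eigenvalues form a Brownian Gibbsian line ensemble on $(0,\infty)$ whose slopes at infinity are the ordered drifts.
Mixtures of such ensembles are again Brownian Gibbsian.

The measure $\mu$ has total mass $0$.
If it is non-zero, then its normalized positive and negative parts define two mixtures with the same law of the top curve.
By \cite[Theorem 1.1]{DM}, two Brownian Gibbsian line ensembles with $N$ curves have the same law if their top curves have the same finite dimensional distributions.
Then the slopes have the same law in the two mixtures, which is a contradiction.
\end{proof}

\section{Large time limit of the CDRP with reweighted boundary}\label{s:cdrp}

We now construct the function $\chi$ and prove Theorems~\ref{ThmMain} and~\ref{ThmStat}.
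A \emph{queue} with parameter $\lambda>0$ uses the following independent variables: an initial load $J$ which is exponential of rate $\lambda$, exponential variables $S_i$ of rate $\beta_i-b_1+\lambda$ for $2\le i\le n$, and a Brownian motion $S(\cdot)$ with drift $2(b_1-\lambda)$.
It maps a row $(E_2,\dots,E_n,B)$ to the row $(E'_2,\dots,E'_n,B')$ given by $K_1=J$ and
\begin{equation}\label{queue}
\begin{gathered}
E_i'=S_i+(E_i-K_{i-1})^+,\qquad K_i=S_i+(K_{i-1}-E_i)^+,\\
B'(x)=S(x)+\max_{0\le y\le x}\big(B(y)-S(y)-K_{\max(n,1)}\big)^+.
\end{gathered}
\end{equation}
For $\lambda\in(0,\infty)^M$, send the first row $\mathsf R$ through independent queues with parameters $\lambda_1,\dots,\lambda_M$ in succession.
Let $\mathsf R^\lambda$ be the output and let $J^\lambda$ be the sum of the initial loads.
Let $h^\lambda$ be the process \eqref{defh} with $\mathsf R^\lambda$ in place of $\mathsf R$.

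Fix $M$ and $\cD$ from Theorem~\ref{ThmPDE} for $k+1$ points and $d=m+n+2$, and let $\rho$ be given by \eqref{defrho}.
It does not depend on $b$ and $\beta$.
We put $E_{11}=0$ if $n=0$.

\begin{proposition}\label{PropSame}
The row $\mathsf R^\lambda$ has the same law as $\mathsf R$.
For all $L,c>0$, all points $(t_s,x_s)$ with $0<t_1<\dots<t_k$ and every bounded continuous function $\Xi$ on $\R^k$,
\begin{equation}\label{same}
\int\rho(\lambda)\,\EE\Big[\Xi\Big(\big(h^{\lambda/L}(t_s,x_s)-E_{11}\big)_{s=1}^k\Big);\ J^{\lambda/L}\le cL\Big]\d\lambda=0.
\end{equation}
\end{proposition}

By the first assertion, the signed measure
\begin{equation}\label{defchi}
\int\rho(\lambda)\,\PP\big(\mathsf R^{\lambda/L}\in\cdot\,,\ J^{\lambda/L}\le cL\big)\,\d\lambda
\end{equation}
has a density $\chi_{L,c}$ with respect to the law of $\mathsf R$, and $|\chi_{L,c}|\le\int|\rho|$.

\begin{proposition}\label{PropDifferent}
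For every $t>0$, there are $L,c>0$ such that the signed measure $\EE[\chi_{L,c};h(t,\cdot)\in\cdot\,]$ is not zero.
\end{proposition}

\begin{proposition}\label{PropCDRP}
Conditionally on almost every value of the boundary variables, the finite dimensional distributions of $h^T$ on $(0,\infty)\times\R$ converge to those of $h$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Let $\mathcal N$ be the space of bounded functions $\chi$ of $\mathsf R$ for which the signed measure $\EE[\chi;(h(t_s,x_s))_{s=1}^k\in\cdot\,]$ vanishes for any $k$ points.
It is a Banach space with the essential supremum norm, and its elements have mean zero.
The variable $E_{11}$ is independent of $(h-E_{11},\mathsf R)$.
So Proposition~\ref{PropSame} and the remark after \eqref{Lbound} show that $\chi_{L,c}\in\mathcal N$.

Let $\mathcal N_t$ consist of those $\chi\in\mathcal N$ for which $\EE[\chi;h(t,\cdot)\in\cdot\,]=0$.
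This subspace is closed, and it is proper for $t>0$ by Proposition~\ref{PropDifferent}.
For $0\le t<t'$, we have
\[h(t',x)=\sup_y\big(h(t,y)+\cL(y,t;x,t')\big),\]
and the landscape after time $t$ is independent of $(\mathsf R,h(t,\cdot))$.
Hence $\mathcal N_t\subseteq\mathcal N_{t'}$.
By the Baire category theorem, some $\chi\in\mathcal N$ lies outside $\mathcal N_1\cup\mathcal N_2\cup\cdots$, and so outside every $\mathcal N_t$.
We multiply it by a constant to get $|\chi|\le\eta$.
This proves (ii) and (iii).
Part (i) follows from Proposition~\ref{PropCDRP} by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmStat}]
Take $m=n=1$, $b_1=0$ and $\beta_1>0$.
Then $h_0-E_{11}$ is a two-sided Brownian motion with $2\beta_1|x|$ subtracted on the negative half-line.
The function $\chi_{L,c}$ depends only on $B_1$ and is the same for all $\beta_1$.
As $\beta_1\downarrow0$, the process $h-E_{11}$ increases to the KPZ fixed point started from the driftless Brownian motion.
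So \eqref{same} shows that $\chi_{L,c}\in\mathcal N$ for this initial condition.
The proofs of Propositions~\ref{PropDifferent} and~\ref{PropCDRP} below apply to it with the corner weight set to zero.
We conclude as in the previous proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropSame}]
In the model \eqref{scaling}, insert $M$ rows with parameters $a_l=v_1+\eps\lambda_l/L$ directly above the first row.
Let $J_l=w_{1,l+1}$, $J=\sum_lJ_l$ and $\wt G=G-G(1,M+1)$.
The array $\wt G$ does not depend on $w_{11}$.
Let $\wt\PP$ be the product measure obtained by changing the law of $J_l$ from $\Geo(u_1/a_l)$ to $\Geo(v_1/a_l)$.

Since $G(1,M+1)=w_{11}+J$, multiplying the probability mass functions of these weights gives
\begin{equation}\label{condition}
\PP\big(G(1,M+1)=c',\ \wt G\in\cdot\,\big)\prod_{l=1}^M\frac{a_l-v_1}{a_l-u_1}
=\Big(1-\frac{u_1}{v_1}\Big)\Big(\frac{u_1}{v_1}\Big)^{c'}\,\wt\PP\big(J\le c',\ \wt G\in\cdot\,\big)
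\end{equation}
for every integer $c'\ge0$.
Let $p_s$ be the site corresponding to $(t_s,x_s)$, shifted up by $M$.
For small $\eps$, the probability of
\[\{G(1,M+1)=c',\ \wt G(p_s)\le r_s\text{ for all }s\}\]
is the difference of two functions \eqref{defF} with the $k+1$ points $(1,M+1),p_1,\dots,p_k$.
The fixed parameters take at most $m+n+2$ values.
By \eqref{integrated} with $\zeta=v_1$ and $\zeta'=u_1$, and by \eqref{condition},
\begin{equation}\label{discretesame}
\int\rho(\lambda)\,\wt\PP\big(J\le c',\ (\wt G(p_s))_{s=1}^k\in\cdot\,\big)\,\d\lambda=0.
\end{equation}

Under $\wt\PP$, repeated use of \eqref{burke} shows that the increments $I_i=G(i,M+1)-G(i-1,M+1)$, $i\ge2$, are independent with laws $\Geo(u_i/v_1)$.
From row $M+1$ upwards, $\wt G$ is the last passage time of the array which has the first row $0,I_2,I_3,\dots$ and the original weights above it.
This is the model \eqref{scaling} with its corner weight set to zero.

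Each inserted row transforms the horizontal increments by the map in \eqref{burke}.
In the columns $2,\dots,n$, this is the first line of \eqref{queue}.
In the later columns, decomposing a path at its vertical step gives the discrete version of the second line.
The maps \eqref{queue} are continuous for locally uniform convergence.
The rescaled weights of the $l$th inserted row converge to the variables of a queue with parameter $\lambda_l/L$.
Hence $\eps J$ and the rescaled row $(I_i)$ converge jointly to $(J^{\lambda/L},\mathsf R^{\lambda/L})$.
As the $I_i$ have the laws of the original first row, the first assertion follows.

Finally, take $c'=\lfloor cL/\eps\rfloor$ in \eqref{discretesame}.
Lemma~\ref{LemLimit}, the continuity of the law of $J^{\lambda/L}$ and dominated convergence in $\lambda$ give \eqref{same}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropDifferent}]
Write $f^{[L]}(x)=L^{-1}(f(L^2x)-2b_1L^2x)$, and let $p$ be the number of indices with $b_j=b_1$.
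We first show that for each $x>0$,
\begin{equation}\label{largescale}
h(t,\cdot)^{[L]}(x)-\Lambda\big(B_1^{[L]},\dots,B_p^{[L]}\big)(x)\to0\quad\text{in probability as }L\to\infty.
\end{equation}
On an interval between consecutive integers where $h_0$ is finite, its oscillation is at most the sum of the oscillations of the Brownian motions involved.
By the Borel--Cantelli lemma, there is an almost surely finite $C$ with
\[h_0(y)-h_0(x)\le C(1+|x-y|)\ln(2+|x|+|y|)\qquad\text{for }x\ge0,\ y\in\R.\]
Together with \eqref{Lbound}, this gives $h(t,x)-h_0(x)=O(\ln^2x)$ as $x\to\infty$.
Next, $0\le h_0-\Lambda(B_1,\dots,B_m)\le\sum_{i,j}E_{ij}$ on $[0,\infty)$.
Lastly, $B_j^{[L]}$ is a Brownian motion with drift $-2L(b_1-b_j)$.
So the maximizing path in $\Lambda(B_1^{[L]},\dots,B_m^{[L]})(x)$ spends a vanishing time on the rows $j>p$, and their contribution tends to $0$ in probability.
This proves \eqref{largescale}.
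Since $\mathsf R^{\lambda/L}$ has the law of $\mathsf R$, the same statement holds for $h^{\lambda/L}$ and its own first row.

Now apply this scaling to the queues with parameters $\lambda/L$.
In \eqref{queue}, the variables $E_i$ and $S_i$ are tight, so $(K_{\max(n,1)}-J)/L\to0$ in probability.
Thus $J^{\lambda/L}/L$ and the rescaled output function converge in law to a pair $(J^\lambda,V^\lambda)$, which consists of the total load and the output for $n=0$, $b_1=0$ and parameters $\lambda$.

Suppose that the signed measure in the proposition vanishes for all $L$ and $c$.
Let $\Xi$ be a bounded Lipschitz function of the values at finitely many positive points.
Letting $L\to\infty$, we obtain
\begin{equation}\label{limitzero}
\int\rho(\lambda)\,\EE\big[\Xi(\Lambda(V^\lambda,V_2,\dots,V_p));\ J^\lambda\le c\big]\,\d\lambda=0\qquad\text{for all }c>0,
\end{equation}
where $V_2,\dots,V_p$ are independent driftless Brownian motions.

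Setting all initial loads to zero changes $\Lambda(V^\lambda,V_2,\dots,V_p)$ by at most $J^\lambda$.
The resulting process is independent of $J^\lambda$ and is distributed as $\Lambda^{\gamma(\lambda)}$, where $\gamma(\lambda)$ consists of $p$ zeros and $-2\lambda_1,\dots,-2\lambda_M$.
Furthermore, $\PP(J^\lambda\le c)=(1+O(c))\,c^M\lambda_1\cdots\lambda_M/M!$ uniformly on the support of $\rho$.
We divide \eqref{limitzero} by $c^M$ and let $c\to0$ to get
\[\int\rho(\lambda)\lambda_1\cdots\lambda_M\,\EE\,\Xi(\Lambda^{\gamma(\lambda)})\,\d\lambda=0.\]
The vector $\gamma(\lambda)$ is ordered and determines $\lambda$.
So Lemma~\ref{LemDM} gives $\rho\equiv0$, contrary to \eqref{defrho}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropCDRP}]
We use two results of~\cite{Wu}, both under the scaling \eqref{defhT}.
First, the logarithm of the fundamental solution of \eqref{she} converges in law, locally uniformly, to $\cL$.
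Second, let $g$ be continuous with at most linear growth.
Then the solution with $\mathcal Z_0(2x/\sigma^2)=e^{g(x)/\sigma}$ converges in law, locally uniformly on $(0,\infty)\times\R$, to the KPZ fixed point started from $g$.

Fix the boundary variables and put $f_\sigma(x)=\sigma\ln\mathcal Z_0(2x/\sigma^2)$.
The volume of the path space in \eqref{defZ0} is at most $C(1+|x|\sigma^{-2})^{m+n}$.
Hence $f_\sigma(x)\le h_0(x)+o(1)(1+|x|)$ uniformly in $x$.
For small $\delta>0$, the function
\[g_\delta(x)=\sup_y\big(h_0(y)-|x-y|/\delta\big)+\delta(1+|x|)\]
is continuous, has at most linear growth, and dominates $f_\sigma$ for small $\sigma$.
As $\delta\downarrow0$, it decreases to $h_0$, and by \eqref{Lbound} the corresponding KPZ fixed points decrease to $h$.
The second result and the monotonicity of \eqref{she} in the initial condition give
\[\liminf_{T\to\infty}\PP\big(h^T(t_s,x_s)\le r_s\text{ for all }s\big)\ge\PP\big(h(t_s,x_s)<r_s\text{ for all }s\big).\]

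For the other direction, let $I=\{y:\delta\le|y|\le1/\delta,\ h_0(y)>-\infty\}$.
Laplace's method in \eqref{defZ0} shows that $f_\sigma\to h_0$ uniformly on $I$.
Write $\mathcal Z$ as the integral of $\mathcal Z_0$ against the fundamental solution and keep only the part corresponding to $I$.
By the first result and Laplace's method, this lower bound for $h^T$ converges to $\max_{y\in I}(h_0(y)+\cL(y,0;x,t))$, jointly at finitely many points.
Letting $\delta\downarrow0$ gives
\[\limsup_{T\to\infty}\PP\big(h^T(t_s,x_s)\le r_s\text{ for all }s\big)\le\PP\big(h(t_s,x_s)\le r_s\text{ for all }s\big).\qedhere\]
\end{proof}

We finish with the case without spikes.

\begin{proof}[Proof of Proposition~\ref{PropRigid}]
Let $I=[y_0,y_1]\subset(0,\infty)$.
For $x>0$,
\[x^2+\sup_y\big(g(y)+\cL(y,0;x,1)\big)\ge\max_Ig+2xy_0-y_1^2+\min_{y\in I}\big(\cL(y,0;x,1)+(x-y)^2\big).\]
The law of the last term does not depend on $x$, by the stationarity of the Airy process.
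The left-hand side is tight as $x\to\infty$, so $\max_Ig=-\infty$ almost surely.
The negative half-line is treated in the same way.
Consequently, $g(0)+\cL(0,0;0,1)$ has the same law as $\cL(0,0;0,1)$.
By independence, the characteristic function of $g(0)$ equals $1$ near the origin, which forces $g(0)=0$.
\end{proof}

\end{document}
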